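\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem*{MT}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\ed}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\D}{{\mathrm D}}
\newcommand{\nnn}{\mathbf n}
\newcommand{\BB}{{\mathcal B}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\NN}{{\mathcal N}}
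\newcommand{\PP}{{\mathcal P}}
\newcommand{\UU}{{\mathcal U}}

\begin{document}

\title[A short proof of approximate controllability in 3D rectangles]
{A short proof of approximate controllability for Navier--Stokes equations
in $\mathrm{3D}$ rectangles under Lions boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Phan and Rodrigues showed that the $\mathrm{3D}$ Navier--Stokes system in a rectangle, under Lions boundary
conditions, is approximately controllable by forces in the span of a saturating set and of its quadratic
interactions. A short proof is given, in which control directions are removed one at a time by adding a single
sine wave to the trajectory. The saturation property of their set of $81$ eigenfunctions also receives a short
proof, which shows that forces in the span of these eigenfunctions are already enough.
\end{abstract}

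\maketitle

\section{Introduction}
Let $\Omega=(0,L_1)\times(0,L_2)\times(0,L_3)$, with outward unit normal $\nnn$, and let $T,\nu>0$. This note
concerns the controlled system
\begin{equation}\label{sys-pde}
\begin{aligned}
&\p_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla p+h=\eta,\qquad\diver u=0&&\text{in }(0,T)\times\Omega,\\
&u\cdot\nnn=0,\qquad(\curl u)\times\nnn=0&&\text{on }(0,T)\times\p\Omega,
\end{aligned}
\end{equation}
for a velocity $u$ and a pressure $p$. The second line is known as the Lions boundary conditions. The force $h$ and
the initial velocity $u_0$ are given. The aim is to bring $u(T)$ close to a prescribed field with a control $\eta$
whose values lie in a fixed finite-dimensional space.

\subsection{The evolutionary system}\label{sS:evol}
Let $H$ be the space of divergence free fields in $L^2(\Omega,\R^3)$ that are tangent to $\p\Omega$, let $\Pi$ be the
orthogonal projection onto $H$, and put $V\coloneqq H\cap H^1(\Omega,\R^3)$. The Stokes operator $A$, defined by the
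form $\nu(\curl u,\curl v)_{L^2}$ on $V$, is positive and self-adjoint in $H$, with compact inverse. Its domain
$\D(A)$ embeds in $H^2(\Omega,\R^3)$, and $|u|_V\coloneqq|A^{1/2}u|_H$ is equivalent to the $H^1$ norm. Put
\[
B(u,v)\coloneqq\Pi\bigl((u\cdot\nabla)v\bigr),\qquad\BB(u,v)\coloneqq B(u,v)+B(v,u).
\]
By the Sobolev inequalities, $B$ is bounded from $V\times\D(A)$ and from $\D(A)\times V$ into $H$.

Throughout, $u_0\in V$ and $h,\eta\in L^2((0,T),H)$. After projection, \eqref{sys-pde} becomes
\begin{equation}\label{sys}
\NN(u)\coloneqq\dot u+Au+B(u,u)+h=\eta,\qquad u(0)=u_0.
\end{equation}
A solution on $[0,\tau]$ always means a strong one, that is, one in
\[
X_\tau\coloneqq H^1((0,\tau),H)\cap L^2((0,\tau),\D(A))\subset C([0,\tau],V).
\]
Note that $\NN$ maps $X_T$ into $L^2((0,T),H)$. The only result on the nonlinear equation that we quote is the
classical local existence theorem (see \cite{CF88,Temam95}):
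\begin{quote}
(LE) Either \eqref{sys} has a unique solution on $[0,T]$, or there is $T_*\in(0,T]$ such that it has a unique
solution on $[0,\tau]$ for every $\tau<T_*$, and $|u(t)|_V$ is unbounded on $[0,T_*)$.
\end{quote}
The edges of $\Omega$ play no role in these facts. Indeed, extend each component $u_i$ oddly in $x_i$ and evenly in
the other two variables. Then \eqref{sys} becomes the $(2L_1,2L_2,2L_3)$-periodic problem, restricted to an invariant
subspace of mean-zero fields.

\subsection{Saturating sets and approximate controllability}
The following notion is the one used by Phan and Rodrigues \cite{PR19}.

\begin{definition}\label{D:sat}
For a finite set $\CC\subset\D(A)$, put
\[
\GG^0\coloneqq\linspan\CC,\qquad
\GG^{j+1}\coloneqq\GG^j+\bigl(\linspan\{\BB(a,b)\mid a\in\CC,\ b\in\GG^j\}\cap\D(A)\bigr).
\]
The set $\CC$ is $({\tt L},\D(A))$-saturating if $\bigcup_j\GG^j$ is dense in $H$.
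\end{definition}

Their Main Theorem is proved here with controls that are smooth in time and take values in
\[
E_\CC\coloneqq\linspan\{a,\,B(a,a)\mid a\in\CC\}\subseteq\linspan\bigl(\CC\cup\BB(\CC,\CC)\bigr).
\]

\begin{MT}
Suppose that $\CC$ is $({\tt L},\D(A))$-saturating. For all $T,\e>0$, $h\in L^2((0,T),H)$, and $u_0,\hat u\in V$,
there is $\eta\in C^\infty([0,T],E_\CC)$ for which \eqref{sys} has a solution $u\in X_T$ with $|u(T)-\hat u|_V<\e$.
\end{MT}

\begin{remark}
In \cite{PR19} the conclusion is $\eta\in L^\infty((0,T),\GG^1)$, where $\GG^1$ is identified with
$\linspan(\CC\cup\BB(\CC,\CC))$. This identity is written out in \cite[Section~4]{PR19}, and the proof in
\cite[Section~2]{PR19} uses $B(a,a)\in\GG^1$. The statement above therefore contains theirs. The identity agrees with
Definition~\ref{D:sat} whenever $\BB(\CC,\CC)\subset\D(A)$, as happens for every set of eigenfunctions of $A$. If some
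$B(a,a)$ lies outside $\D(A)$, the theorem above still holds, but the recursion, read literally, gives a smaller first
space. Neither proof provides controls in that smaller space.
\end{remark}

We also reprove the second result of \cite{PR19}: in every rectangle, the $81$ eigenfunctions with frequencies in
$\{0,1,2,3\}^3$ form a saturating set (Theorem~\ref{T:sat}). For this set the directions $B(a,a)$ turn out to be
unnecessary (Corollary~\ref{C:81}).

\subsection{Motivation and further references}
The method goes back to Agrachev and Sarychev \cite{AS05,AS06}: first reach the target with a large control space,
then imitate the extra directions by fast oscillations of the available ones. Shirikyan \cite{Shi06} carried it out
in $\mathrm{3D}$ by means of an auxiliary system with two controls, an extension principle, and a convexification
principle. The proof in \cite{PR19} quotes the first principle, a strengthened form of the second, and the
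perturbation theory of \cite{Shi06}. The two principles are still the tool used in the recent work \cite{BDP26}.

Two other routes have been developed. Glatt-Holtz, Herzog, and Mattingly \cite{GHM18} combine short-time scaling
limits with a saturation theory for local semigroups. Nersesyan \cite{Ner21} obtains a shorter proof on the torus, in
$H^k$ with $k\ge3$, by controlling the Euler system linearized around a trajectory built from an observable family of
functions. Both routes need a further argument to pass from short times to a prescribed time. Both also use smooth
directions that are dense in the norm of the approximation, whereas Definition~\ref{D:sat} only gives directions in
$\D(A)$ that are dense in $H$.

The proof below consists of one perturbation estimate and one substitution, $u\mapsto u+\sqrt2\sin(\omega t)\zeta(t)$,
made on the whole interval $[0,T]$. It needs no auxiliary system, convexification, piecewise constant approximation,
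time rescaling, or linear controllability theory. The ingredients have precedents. Sinusoidal oscillation of a pair of
modes is due to Agrachev and Sarychev \cite{AS06}; see \cite{Rod24} for a recent version of their imitation step for
the $\mathrm{2D}$ Euler equations. Giving the two directions reciprocal weights is the idea of \cite{PR19}. The
perturbation estimate is a variant of the robustness of strong solutions \cite{CCRT07,Shi06}, proved with the
smoothing bound of Fujita and Kato \cite{FK64}.

For the saturating set, a sum over reflections replaces the coordinate expansions of \cite{PR19}. As there, independence
is tested modulo the wave vector. The main case uses two non-collinear wave vectors of different lengths, a condition
found by Romito \cite{Rom04} on the torus. Planar modes were first treated by Rodrigues \cite{Rod06}; they are
included here, so no $\mathrm{2D}$ theorem has to be quoted.

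\medskip
Section~\ref{S:control} contains the whole proof of the Main Theorem. Section~\ref{S:sat} deals with the explicit
saturating set.

\section{Approximate controllability}\label{S:control}
Fix $T$, $\e$, $h$, $u_0$, and $\hat u$ as in the Main Theorem.

\begin{definition}
Let $\UU$ be the set of $\eta\in L^2((0,T),H)$ for which \eqref{sys} has a solution $u\in X_T$ with
$|u(T)-\hat u|_V<\e$. A finite-dimensional space $E\subset H$ is \emph{sufficient} if $\UU$ meets $C^\infty([0,T],E)$.
\end{definition}

We write
\[
\|u\|\coloneqq\max_{0\le t\le T}|u(t)|_V,\qquad Kf(t)\coloneqq\int_0^te^{-(t-s)A}f(s)\,\ed s,
\]
and record three standard properties of the Stokes semigroup. For $f\in L^2((0,T),H)$ and $u,v\in\D(A)$,
\begin{gather}
\|Kf\|\le|f|_{L^2((0,T),H)},\label{K1}\\
\|K(f\sin\omega t)\|+\|K(f\cos\omega t)\|\to0\quad\text{as }\omega\to\infty,\label{K2}\\
|e^{-tA}B(u,v)|_V\le c\,t^{-3/4}|u|_V|v|_V\quad\text{for }t>0.\label{K3}
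\end{gather}
To get \eqref{K1}, multiply $\dot y+Ay=f$ by $Ay$. By \eqref{K1}, linearity, and density, it suffices to check
\eqref{K2} when $f$ is an eigenfunction of $A$ times a smooth function of time, and then one integration by parts gives
the bound $O(1/\omega)$. For \eqref{K3}, take $|\psi|_H=1$ and $\varphi=A^{1/2}e^{-tA}\psi$. Then
\[
(A^{1/2}e^{-tA}B(u,v),\psi)_H\le|u|_{L^6}|\nabla v|_{L^2}|\varphi|_{L^3},\qquad
|\varphi|_{L^3}\le C|\varphi|_H^{1/2}|\varphi|_V^{1/2}\le Ct^{-1/4}t^{-1/2}.
\]

\begin{lemma}\label{L:pert}
For every $R>0$ there is $\Lambda>0$ with the following property. Let $w\in X_T$ satisfy $w(0)=u_0$ and $\|w\|\le R$,
let $\eta\in L^2((0,T),H)$, and put $d\coloneqq\|K(\NN(w)-\eta)\|$. If $\Lambda d<1$, then \eqref{sys} has a solution
$u\in X_T$, and $\|u-w\|\le\Lambda d$.
\end{lemma}

\begin{proof}
Choose $\mu>0$ so that $c(2R+1)\int_0^\infty s^{-3/4}e^{-\mu s}\,\ed s\le\frac12$, and put
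$\Lambda\coloneqq2e^{\mu T}$. Let $u$ be the maximal solution given by (LE). The difference $z=u-w$ satisfies
\[
z=-K(\NN(w)-\eta)-K\bigl(B(u,z)+B(z,w)\bigr).
\]
On any interval $[0,\tau]$ on which $u$ exists and $|z|_V\le1$, estimate \eqref{K3} gives
\[
|z(t)|_V\le d+c(2R+1)\int_0^t(t-s)^{-3/4}|z(s)|_V\,\ed s.
\]
Thus $M\coloneqq\max_{[0,\tau]}e^{-\mu t}|z(t)|_V$ satisfies $M\le d+M/2$, and $|z|_V\le\Lambda d<1$ on $[0,\tau]$.
Since $z(0)=0$, the continuous function $|z|_V$ never reaches $1$. So $u$ is bounded in $V$, and by (LE) we may take
$\tau=T$.
\end{proof}

\begin{lemma}\label{L:open}
The set $\UU$ is nonempty and open in $L^2((0,T),H)$.
\end{lemma}

\begin{proof}
The path $w(t)=(1-\frac tT)e^{-tA}u_0+\frac tTe^{-(T-t)A}\hat u$ belongs to $X_T$ and joins $u_0$ to $\hat u$, so
$\NN(w)\in\UU$. For openness, apply Lemma~\ref{L:pert} and \eqref{K1}, taking as $w$ the solution that corresponds to a
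given element of $\UU$.
\end{proof}

The next lemma removes one direction from a sufficient space.

\begin{lemma}\label{L:step}
Let $E\subset H$ be a finite-dimensional space, let $a,b\in E\cap\D(A)$, and suppose that $B(a,a)\in E$. If
$E+\R\,\BB(a,b)$ is sufficient, then so is $E$.
\end{lemma}

\begin{proof}
Take $\eta\in C^\infty([0,T],E)$ and $\phi\in C^\infty([0,T],\R)$ with $\eta+\phi\,\BB(a,b)\in\UU$. As $\UU$ is open, we
can fix $\delta>0$ such that
\[
\eta+\phi\,\BB(a,b)-\delta^2B(b,b)\in\UU.
\]
Let $u$ be the solution for this last control, and put $\zeta(t)\coloneqq\delta b-\delta^{-1}\phi(t)a$. Expanding
$B(\zeta,\zeta)$ gives
\begin{equation}\label{square}
\NN(u)+B(\zeta,\zeta)=\eta+\delta^{-2}\phi^2B(a,a).
\end{equation}
For $\omega$ a positive integer multiple of $\pi/T$, define
\[
w_\omega\coloneqq u+\sqrt2\sin(\omega t)\,\zeta,\qquad
\eta_\omega\coloneqq\eta+\delta^{-2}\phi^2B(a,a)+\tfrac{\ed}{\ed t}\bigl(\sqrt2\sin(\omega t)\,\zeta\bigr).
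\]
Then $\eta_\omega\in C^\infty([0,T],E)$. The path $w_\omega\in X_T$ agrees with $u$ at $t=0$ and at $t=T$, and
$\|w_\omega\|$ is bounded independently of $\omega$. By \eqref{square} and $2\sin^2(\omega t)=1-\cos(2\omega t)$,
\[
\NN(w_\omega)-\eta_\omega=\sqrt2\sin(\omega t)\bigl(A\zeta+\BB(u,\zeta)\bigr)-\cos(2\omega t)B(\zeta,\zeta).
\]
The coefficients of the sine and the cosine lie in $L^2((0,T),H)$ and do not depend on $\omega$. Hence
$\|K(\NN(w_\omega)-\eta_\omega)\|\to0$, by \eqref{K2}. By Lemma~\ref{L:pert}, the solution with control $\eta_\omega$
exists on $[0,T]$ for large $\omega$, and its final value tends to $u(T)$ in $V$. Since $|u(T)-\hat u|_V<\e$, we get
$\eta_\omega\in\UU$ for large $\omega$.
\end{proof}

\begin{proof}[Proof of the Main Theorem]
Since $\bigcup_j\GG^j$ is dense in $H$, the increasing union $\bigcup_jC^\infty([0,T],\GG^j)$ is dense in
$L^2((0,T),H)$. By Lemma~\ref{L:open} it meets $\UU$, so $E_\CC+\GG^j$ is sufficient for some $j$.

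If $j\ge1$, this space is contained in the span of $E_\CC+\GG^{j-1}$ and finitely many vectors $\BB(a,b)$, with
$a\in\CC$ and $b\in\GG^{j-1}\subset\D(A)$. For each of them, $a$, $b$, and $B(a,a)$ lie in $E_\CC+\GG^{j-1}$.
Lemma~\ref{L:step} removes these vectors one after another, so $E_\CC+\GG^{j-1}$ is sufficient. After $j$ such rounds
we find that $E_\CC+\GG^0=E_\CC$ is sufficient.
\end{proof}

\section{The saturating set}\label{S:sat}

\subsection{The eigenfunctions}
Let $\N=\{0,1,2,\dots\}$, and let $\Sigma$ be the group of the eight diagonal $3\times3$ matrices with diagonal entries
$\sigma_i=\pm1$. For $n\in\Z^3$ and $z\in\R^3$ put $\bar n\coloneqq(\pi n_i/L_i)_{i=1}^3$ and
\begin{equation}\label{Y}
Y(n,z)\coloneqq\begin{pmatrix}
z_1\sin(\bar n_1x_1)\cos(\bar n_2x_2)\cos(\bar n_3x_3)\\
z_2\cos(\bar n_1x_1)\sin(\bar n_2x_2)\cos(\bar n_3x_3)\\
z_3\cos(\bar n_1x_1)\cos(\bar n_2x_2)\sin(\bar n_3x_3)
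\end{pmatrix}
=\frac1{8\ii}\sum_{\tau\in\Sigma}\tau z\,e^{\ii\tau\bar n\cdot x}.
\end{equation}
Thus $Y(\sigma n,\sigma z)=Y(n,z)$ for $\sigma\in\Sigma$. Define
\[
Z_n\coloneqq\{z\in\R^3\mid z\cdot\bar n=0,\text{ and }z_i=0\text{ whenever }n_i=0\},\qquad H_n\coloneqq Y(n,Z_n).
\]
The map $Y(n,\cdot)$ is injective on $Z_n$, and $H_{\sigma n}=H_n$. The dimension of $H_n$ is $2$ if no component of $n$
vanishes, $1$ if exactly one does, and $0$ otherwise. The nonzero elements of $H_n$ are eigenfunctions of $A$.

The field $Y(n,z)$ is tangent to $\p\Omega$, and does not depend on $z_i$ when $n_i=0$. It is divergence free if
$z\cdot\bar n=0$, and it is a gradient if $z\in\R\bar n$. So, with $P_n$ the orthogonal projection of $\R^3$ onto
$\{\bar n\}^\perp$,
\begin{equation}\label{proj}
\Pi Y(n,z)=Y(n,P_nz)\in H_n.
\end{equation}
By the completeness of sine and cosine series, the fields $Y(n,z)$ span a dense subspace of $L^2(\Omega,\R^3)$. Hence
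$\sum_{n\in\N^3}H_n$ is dense in $H$.

\begin{theorem}\label{T:sat}
Let $L_1,L_2,L_3>0$, and let $\CC$ be the set of $81$ eigenfunctions obtained by choosing a basis in each $H_n$,
$n\in\{0,1,2,3\}^3$. Then $\CC$ is $({\tt L},\D(A))$-saturating.
\end{theorem}

\begin{corollary}\label{C:81}
For this set $\CC$, the Main Theorem holds with $\eta\in C^\infty([0,T],\linspan\CC)$.
\end{corollary}

\subsection{The interaction of two modes}
Multiply out the exponential sums \eqref{Y}, indexing the one for $Y(k,w)$ by $\tau$ and the one for $Y(m,v)$ by
$\tau\sigma$. Summing over $\tau$ first gives
\begin{equation}\label{BY}
\BB\bigl(Y(m,v),Y(k,w)\bigr)=\frac18\sum_{\sigma\in\Sigma}\Pi Y(k+\sigma m,z_\sigma),\qquad
z_\sigma\coloneqq(\sigma v\cdot\bar k)\,w+(w\cdot\sigma\bar m)\,\sigma v.
\end{equation}

For $p\in\Z^2\times\{0\}$ put $p^\perp\coloneqq(\bar p_2,-\bar p_1,0)$ and
$W_p\coloneqq|\bar p|^{-2}Y(p,p^\perp)\in H_p$, with $W_0\coloneqq0$. Suppose that $k_3=m_3=0$, $v=m^\perp$, and
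$w=k^\perp$. From $\sigma v=\pm(\sigma m)^\perp$ and $p^\perp\cdot\bar q=-q^\perp\cdot\bar p$ we get
$z_\sigma=(\sigma v\cdot\bar k)(k-\sigma m)^\perp$. As
$(k-\sigma m)^\perp\cdot(k+\sigma m)^\perp=|\bar k|^2-|\bar m|^2$, formula \eqref{BY} becomes in this case
\begin{equation}\label{BW}
\BB\bigl(Y(m,v),Y(k,w)\bigr)=\frac{|\bar k|^2-|\bar m|^2}{8}\sum_{\sigma\in\Sigma}(\sigma v\cdot\bar k)\,W_{k+\sigma m}.
\end{equation}

\subsection{Proof of Theorem~\ref{T:sat}}
Let $\PP\subset\CC$ consist of the nine elements whose frequency is a permutation of $(1,1,0)$ or $(2,1,0)$. Put
\[
S^0\coloneqq\linspan\CC,\qquad S^{j+1}\coloneqq S^j+\linspan\BB(\PP,S^j),\qquad S\coloneqq\textstyle\bigcup_jS^j.
\]
By \eqref{proj} and \eqref{BY}, the elements of $S$ are finite sums of eigenfunctions. Hence $S\subset\D(A)$ and
$S^j\subseteq\GG^j$, and it is enough to show that $H_n\subset S$ for all $n\in\N^3$. Write $p\prec n$ if
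$(\max_ip_i,\sum_ip_i)$ precedes $(\max_in_i,\sum_in_i)$ lexicographically. We argue by induction along $\prec$.

\smallskip\noindent{\bf Base step.} If $\max_in_i\le3$, then $H_n\subset S^0$.

\smallskip\noindent{\bf Induction step.} Let $N\coloneqq\max_in_i\ge4$, and suppose that $H_p\subset S$ for all
$p\prec n$. The lengths $L_i$ being arbitrary, we may relabel the axes so that $N=n_1\ge n_2\ge n_3$. We may also assume
$n_2\ge1$, since otherwise $H_n=\{0\}$.

Suppose that $n=k+m$, where $k\in\N^3$ and $m$ is the frequency of an element of $\PP$. We claim that, for all
$v\in Z_m$ and $w\in Z_k$,
\begin{equation}\label{lead}
\Pi Y(n,z)\in S,\qquad\text{where}\quad z\coloneqq(v\cdot\bar k)\,w+(w\cdot\bar m)\,v.
\end{equation}
Indeed, $k\prec n$, so the left side of \eqref{BY} is in $S$. If $\sigma_i=-1$ for some $i$ with $k_im_i\ne0$, then
$(|k_l+\sigma_lm_l|)_{l=1}^3\prec n$, and the term with index $\sigma$ is in $S$. Every other $\sigma$ is a product
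$\sigma'\sigma''$ in $\Sigma$, where $\sigma'$ fixes $k$ and $w$, and $\sigma''$ fixes $m$ and $v$. Its term is
$\Pi Y(\sigma'n,\sigma'z)=\Pi Y(n,z)$. The identity matrix is of this second kind, so \eqref{lead} follows.

\smallskip\noindent{\em $\bullet$ The case $n_2\ge2$.}
Take $m=(j,1,0)$, with $j=1$ if $n_1>n_2$ and $j=2$ if $n_1=n_2$. Put $k=n-m$ and $v=m^\perp$. Then
$v\cdot\bar k=\frac{\pi^2}{L_1L_2}(n_1-jn_2)\ne0$. Moreover $k_i\ge m_i$ for all $i$ and $k\ne m$, so
$|\bar k|>|\bar m|$. The vectors $k$ and $n$ have the same vanishing components, so $\dim Z_k=\dim H_n$. By
\eqref{lead}, it remains to see that the linear map $w\mapsto\Pi Y(n,z)$ is injective on $Z_k$.

Suppose that $\Pi Y(n,z)=0$. Since $z_3=0$ when $n_3=0$, we have $P_nz\in Z_n$, and \eqref{proj} gives
$z=\lambda\bar n$ for some $\lambda\in\R$. Now
\[
z\cdot\bar k=(v\cdot\bar k)(w\cdot\bar m)=z\cdot\bar m,
\]
so $0=z\cdot(\bar k-\bar m)=\lambda(|\bar k|^2-|\bar m|^2)$. Thus $z=0$. The last display then gives $w\cdot\bar m=0$,
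and the definition of $z$ gives $w=0$.

\smallskip\noindent{\em $\bullet$ The case $n=(N,1,1)$.}
For $j\in\{1,2\}$ take $m=(j,0,1)$, $k=(N-j,1,0)$, $v=(\bar m_3,0,-\bar m_1)$, and $w=k^\perp$. The vector in
\eqref{lead} is
\[
z=\bar n_3\bar k_1w+\bar n_2\bar m_1v=\bar n_2\bar n_3\,\bar n-\bigl(0,\ \bar n_3|\bar k|^2,\ \bar n_2|\bar m|^2\bigr).
\]
The ratio $|\bar k|/|\bar m|$ is strictly smaller for $j=2$ than for $j=1$, and $\bar n_1\ne0$. So the two vectors $z$
are linearly independent modulo $\bar n$, and by \eqref{proj} the two fields $\Pi Y(n,z)\in S$ span $H_n$.

\smallskip\noindent{\em $\bullet$ The case $n=(N,1,0)$.}
For $j\in\{1,2\}$ apply \eqref{BW} with $m=(j,1,0)$ and $k=(N-j,2,0)$. Here $k\prec n$, so the left side is in $S$, and
$|\bar k|>|\bar m|$. The terms with $\sigma_1=-1$ have frequencies $(N-2j,2\pm1,0)\prec n$, so they are in $S$ too. The
remaining terms give
\[
(N-3j)\,W_{(N,3,0)}+(N+j)\,W_{(N,1,0)}\in S,\qquad j\in\{1,2\}.
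\]
The determinant of the coefficients is $(N-3)(N+2)-(N-6)(N+1)=4N\ne0$. Hence $S$ contains $W_n$, which spans $H_n$.
This completes the induction.\qed

\subsection{Proof of Corollary~\ref{C:81}}
Formula \eqref{BW} with $k=m$ shows, after relabelling the axes, that $B(a,a)=0$ for all $a\in\PP$. We have just seen that
$S$ is dense in $H$, so some $S^j$ is sufficient, by Lemma~\ref{L:open}. If $j\ge1$, then $S^j$ is spanned by $S^{j-1}$
and finitely many $\BB(a,b)$ with $a\in\PP$ and $b\in S^{j-1}$. By Lemma~\ref{L:step}, $S^{j-1}$ is sufficient. By
descent, so is $S^0=\linspan\CC$.\qed

\section{Final remarks}
Section~\ref{S:control} uses the domain and the boundary conditions only through the facts recalled in
Section~\ref{sS:evol}. These also hold under no-slip conditions in a smooth bounded domain, with $V=H\cap H^1_0$. The
Main Theorem is therefore valid there, with the same proof, for any $({\tt L},\D(A))$-saturating set. Nothing is claimed
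here about the existence of such a set in that setting.

The enlargement of the control space beyond $\linspan\CC$ is attributed in \cite[Section~4]{Phan} to the fact that
$B(a,a)$ need not vanish for a $\mathrm{3D}$ eigenfunction $a$. In a rectangle, Corollary~\ref{C:81} avoids the
enlargement because Lemma~\ref{L:step} asks nothing of $B(b,b)$, while $a$ can always be taken planar.

\end{document}
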